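\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title{Kernel regression as a generalized function\\ on metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\LARGE Abstract}
\end{center}

The paper determines the metric spaces on which kernel estimators of
conditional means and distributions converge as generalized functions with no
restriction on the distribution of the regressor. On a Polish space this
happens, for all bounded responses and admissible bandwidths, if and only if a
covering condition holds along every sequence of radii. The same condition
characterizes the spaces in which Lebesgue differentiation holds in measure
for every probability measure. It is strictly weaker than $\sigma$-finite de
Groot dimension, which had been conjectured to be the answer. Fluctuations are
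of order $n^{-1/2}$ for every distribution if and only if the de Groot
dimension is finite, and they are then asymptotically Gaussian. For a
bandwidth chosen by sample splitting, consistency follows from a series test.
The test is exact on symmetric trees and shows that the critical order of
metric entropy is $\log (1/r)\log \log (1/r)$. The spaces on which each of
these properties can be obtained by a choice of metric are identified.

\section{Introduction}

Let $(X,Y)$ be a random pair with $Y$ real and $X$ in a Polish space $\Omega$.
The space carries a compatible metric $d$, which need not be complete. Write
$\mu$ for the distribution of $X$, $B(x,r)$ for the closed ball, and
\begin{equation}
A_rf(x)=\frac{1}{\mu (B(x,r))}\int_{B(x,r)}f\,d\mu .  \label{ratio}
\end{equation}
The denominator is positive for $\mu$-almost every $x$. The conditional mean
$m(x)=E(Y|X=x)$ is commonly thought of as the limit of the ratios $A_rm(x)$.
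For a random sample $\{(X_i,Y_i)\}_{i=1}^n$ the corresponding estimator is
\begin{equation}
\hat m(x)=\hat m_h(x)=\frac{\sum_iY_iK_h(x,X_i)}{\sum_iK_h(x,X_i)},\qquad
K_h(x,z)=K\Big(\frac{d(x,z)}{h}\Big),  \label{est}
\end{equation}
with $0/0=0$. Replacing $Y$ by $1\{Y\leq t\}$ or by $g(Y)$ gives the
estimators of the conditional distribution and of other conditional moments.

\medskip
\textbf{Assumption 1 (kernel).} \textit{$K$ is measurable, $\kappa \leq K\leq 1$
on $[0,1]$ for some $\kappa >0$, and $K=0$ on $(1,\infty )$.}
\medskip

This is assumed throughout. Non-random bandwidths $h=h_n$ are called
\textit{admissible} if $h_n\to 0$ and $n\mu (B(x,h_n))\to \infty$ in
$\mu$-measure. Any sequence that decreases slowly enough is admissible.

Zinde-Walsh (2013) proposed to treat conditional distributions and moments,
together with their kernel estimators, as generalized functions. The purpose
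was a limit theory that needs neither a density nor smoothness of $m$, and it
was developed there for regressors in $R^k$. Such a theory is needed most when
the regressor is a curve, a network or a probability distribution, where no
Lebesgue density is available. As test functions we take the space $D(\Omega )$
of bounded Lipschitz functions, and we put $(f,\psi )=\int f\psi \,d\mu$. The
estimator converges as a generalized function if
$(\hat m,\psi )\to (m,\psi )$ in probability for each $\psi \in D(\Omega )$.
Zinde-Walsh integrates the estimator against the estimated marginal density,
which cancels its denominator. That device relies on Lebesgue measure; here
$\hat m$ is paired with $\psi$ in the same way as $m$.

For which spaces does $\hat m$ converge, whatever the distribution of the data?

Euclidean spaces have this property (Devroye and Wagner, 1980; Spiegelman and
Sacks, 1980). In general the weak topology does not secure it, as the following
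version of a construction of Preiss (1979) shows.

\medskip
Example 1. \textit{Take integers $n_k\geq 2$. Let $T$ consist of the finite
and infinite words whose $k$-th letter lies in $\{1,\dots ,n_k\}$. Join each
word of length $k-1$ to its one-letter extensions by edges of length $2^{-k}$.
With the path distance $T$ is compact. Let $Q$ be the set of infinite words
and $\mu _1$ the uniform distribution on $Q$.}

\textit{Suppose that $\sum 1/n_k<\infty$. Choose $c_k>0$ with
$\sum_{k\geq 0}c_k=1$ and $c_kn_{k+1}\to \infty$, and let $\mu _0$ spread mass
$c_k$ evenly over the words of length $k$. Put $\mu =(\mu _0+\mu _1)/2$ and
$Y=1_Q(X)$. If $x\in Q$ and $2^{-k}\leq r<2^{1-k}$, then $B(x,r)$ contains the
prefix of $x$ of length $k$, while its infinite words share $k+1$ letters with
$x$. Hence $A_rm(x)\leq 1/(c_kn_{k+1})$. Finite words are isolated, so
$A_rm\to 0$ everywhere, although $(m,1)=1/2$.}
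\medskip

For nearest neighbours the analogous question is settled. Preiss (1983)
characterized the complete separable spaces in which (\ref{ratio}) converges
almost everywhere for every measure: they are $\sigma$-finite dimensional in
the sense of Nagata. These are exactly the spaces in which the nearest
neighbour classifier is universally consistent (C\'erou and Guyader, 2006;
Collins, Kumari and Pestov, 2020; Pestov, 2025). The kernel estimator uses one
radius at all points, so what matters for it is convergence of (\ref{ratio})
in measure. For this, sufficient conditions of finite dimensionality were given
by Mattila (1980) and, in terms of de Groot dimension, by Assouad and Quentin
de Gromard (2006). Kumari and Pestov (2024) conjectured that $\sigma$-finite
de Groot dimension is necessary and sufficient.

Work on kernel estimators in metric spaces assumes either a differentiation
property of the given distribution (Abraham, Biau and Cadre, 2006; Forzani,
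Fraiman and Llop, 2012) or regularity of $m$ (Schafgans and Zinde-Walsh, 2026).
The differentiation property can fail even for a Gaussian measure (Preiss,
1981). Rules of a different kind are consistent on every separable space
(Hanneke et al., 2021), so the obstacle is specific to the estimator.

Section 2 answers the question above, and with it the question of
differentiation in measure. The condition found there lets the decomposition
of the space depend on the sequence of radii. An example shows that this
dependence is needed, so the conjectured equivalence is false. Section 3
characterizes the smaller class of spaces with a root-$n$ Gaussian theory for
all distributions. Section 4 asks only for some successful bandwidth. Its main
tool is an inequality showing that a measure of small mass cannot distort the
ratios (\ref{ratio}) at too many scales. Section 5 shows what can be gained by
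changing the metric.

\section{Conditional mean as a well-posed limit of ratios}

For $A\subset \Omega$ and $0<s\leq r\leq \infty$ let $N(A;s,r)$ be the supremum
of the numbers $N$ for which there are $x_1,\dots ,x_N\in A$ and $z\in \Omega$
with
\[
d(x_i,z)<r\ \text{ for all }i,\qquad d(x_i,x_l)>s\ \text{ for }i\neq l.
\]
When $s=r$ we call $x_1,\dots ,x_N$ a \textit{star} of radius $r$ with centre
$z$, and write $b(A,r)=N(A;r,r)$. The inequalities are strict, so a set and
its closure have the same numbers. The set $A$ has finite de Groot dimension
in $\Omega$ (on some scale) if $\limsup_{r\to 0}b(A,r)<\infty$. A space that is
a countable union of such sets has $\sigma$-finite de Groot dimension.

\medskip
\textbf{Condition S.} \textit{For every sequence of radii $r_j\to 0$ the space
$\Omega$ is a countable union of sets $A$ with
$\liminf_{j}b(A,r_j)<\infty$.}
\medskip

Stars enter through the Caro--Wei bound of graph theory (see Alon and Spencer,
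2008), written here for measures. Aldaz (2021) obtained the corresponding sharp
bound for the norm of $A_r$ on $L_1$.

\medskip
\textbf{Lemma 1.} \textit{For every Borel set $A$ and every $z\in \Omega$,}
\[
\int_{\{x\in A:\,d(x,z)<r\}}\frac{d\mu (x)}{\mu (B(x,s))}\leq N(A;s,r).
\]

Proof. We may assume that the domain of integration has positive measure. Let
$\mu '$ be $\mu$ conditioned on it, and draw $Z_1,Z_2,\dots$ independently from
$\mu '$. Call $Z_i$ new if $d(Z_i,Z_l)>s$ for all $l<i$. There are at most
$N(A;s,r)$ new points. Their expected number is
\[
\sum_{i\geq 1}\int \big(1-\mu '(B(x,s))\big)^{i-1}d\mu '(x)
=\int \frac{d\mu '(x)}{\mu '(B(x,s))},
\]
which is at least the integral in the statement. $\blacksquare$
\medskip

Two bounds connect (\ref{est}) with (\ref{ratio}). Let $\nu (x)$ be the number
of observations with $X_i\in B(x,h)$. Given $\nu (x)=k\geq 1$, these are
independent draws from the distribution conditioned on the ball, and each has
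weight at most $1/(\kappa k)$. Therefore
\begin{equation}
E\hat m(x)\leq \kappa ^{-1}A_hm(x)\qquad \text{if }Y\geq 0.  \label{mean}
\end{equation}
With $\sigma ^2(x)=\operatorname{var}(Y|X=x)$, Jensen's inequality gives
\begin{equation}
E\big[(\hat m(x)-m(x))^2\,\big|\,\nu (x)\big]\leq
\frac{A_h[(m-m(x))^2](x)}{\kappa}
+\frac{2\kappa ^{-2}A_h\sigma ^2(x)+m(x)^2}{\nu (x)+1},  \label{mse}
\end{equation}
where $m(x)^2$ accounts for an empty ball.

For a finite measure $\tau$ of total mass $|\tau |$ define
\[
J_r(\tau )=\int \min \Big\{1,\frac{\tau (B(x,r))}{\mu (B(x,r))}\Big\}\,d\mu (x).
\]
This measures the effect on (\ref{ratio}) of a perturbation $\tau$ of the
numerator. It is right-continuous in $r$. Statement (d) below says that
conditioning by ratios is well-posed.

\medskip
\textbf{Theorem 1.} \textit{The following are equivalent.}

\textit{(a) For every distribution with bounded $Y$ and all admissible
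bandwidths, $\hat m$ converges to $m$ as a generalized function.}

\textit{(b) For the same distributions and bandwidths,
$E\int (\hat m-m)^2d\mu \to 0$.}

\textit{(c) For every Borel probability $\mu$ and $f\in L_1(\mu )$,
$A_rf\to f$ in measure as $r\to 0$.}

\textit{(d) For every $\mu$, $J_{r_j}(\tau _j)\to 0$ whenever $r_j\to 0$ and
$|\tau _j|\to 0$.}

\textit{(e) Condition S holds.}

\textit{If Condition S fails, then for every $\varepsilon \in (0,1)$ there are
a distribution with $Y=m(X)\in \{0,1\}$ and $P(Y=1)=1-\varepsilon$, and
admissible bandwidths, for which $E\int \hat m\,d\mu \to 0$.}
\medskip

Proof.

(e) implies (d). Suppose that $J_{r_j}(\tau _j)>\varepsilon$ along a
subsequence. By right-continuity we may increase $r_j$ slightly so that, in
addition, $\{(x,z):d(x,z)=r_j\}$ is null for $\mu \otimes \tau _j$. Let $v_j$
be the integrand of $J_{r_j}(\tau _j)$. Pass to a further subsequence along
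which $v_j$ converges weakly in $L_2(\mu )$ to some $v\geq 0$. Then
$\int v\,d\mu \geq \varepsilon$.

Apply Condition S to this last subsequence, taking the sets closed. For each
of them, Fubini's theorem and Lemma 1 give
$\int_Av_j\,d\mu \leq b(A,r_j)|\tau _j|$. The left side converges to
$\int_Av\,d\mu$, and the right side has lower limit zero. So $v$ vanishes
almost everywhere on each set of a countable cover, a contradiction.

(d) implies (c) and (b). Put $\omega _rf(x)=A_r|f-f(x)|(x)$. For
$g\in D(\Omega )$ and $\tau =|f-g|\mu$,
\begin{equation}
\omega _rf(x)\leq \frac{\tau (B(x,r))}{\mu (B(x,r))}+r\Lip (g)+|f(x)-g(x)|.
\label{osc}
\end{equation}
Given $r_j\to 0$, choose $g_j\in D(\Omega )$ converging to $f$ in $L_1(\mu )$
so slowly that $r_j\Lip (g_j)\to 0$. Then $\omega _{r_j}f\to 0$ in measure,
which gives (c). For bounded $Y$ the first term in (\ref{mse}) is at most a
constant times $\omega _hm(x)$. The second is bounded, and tends to zero in
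probability by admissibility. This gives (b), and (b) implies (a).

It remains to assume that Condition S fails for a sequence $r_j$ and to refute
(a) and (c). Call a set small if it is covered by countably many sets with
$\liminf_jb(A,r_j)<\infty$. The union of all small open sets is small, by
separability. Its complement $F$ is therefore nonempty. If an open set $U$
meets $F$, then $U\cap F$ is not small, since otherwise $U$ would be. In
particular
\begin{equation}
b(U\cap F,r_j)\to \infty \qquad \text{for every open }U\text{ that meets }F.
\label{core}
\end{equation}
This is a full limit, so any finitely many such sets contain large stars of
one common radius.

We construct finite families $\mathcal{U}_k$ of open sets that meet $F$ and lie
at positive distances from each other, starting with
$\mathcal{U}_0=\{\Omega \}$. Given $\mathcal{U}_{k-1}$, use (\ref{core}) to
choose $\rho _k$ among the $r_j$, smaller than $2^{-k}$ and than those
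distances, so that for each $U\in \mathcal{U}_{k-1}$ the set $U\cap F$ contains
a star of radius $\rho _k$ with $4^k$ points. Denote its centre by $z_U$.
Surround its points by open neighbourhoods whose closures lie in
$U\cap B(z_U,\rho _k)$ and are more than $\rho _k$ apart. Take them of diameter
at most $2^{-k}$ in a fixed complete compatible metric. These neighbourhoods
form $\mathcal{U}_k$, which has $M_k=4^kM_{k-1}$ members.

Each nested sequence of these sets determines one point. Let $Q$ be the compact
set of these points, and $\mu _1$ the atomless probability on $Q$ that gives
mass $1/M_k$ to each member of $\mathcal{U}_k$. Put
\[
\mu _0=\sum_{k\geq 1}\frac{2^{-k}}{M_{k-1}}\sum_{U\in \mathcal{U}_{k-1}}
\delta _{z_U},\qquad \mu =(1-\varepsilon )\mu _1+\varepsilon \mu _0.
\]
Let $m=0$ on the countable set of centres and $m=1$ elsewhere. For $x\in Q$,
\[
\mu _1(B(x,\rho _k))\leq 4^{-k}/M_{k-1},\qquad
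\mu _0(B(x,\rho _k))\geq 2^{-k}/M_{k-1},
\]
so $A_{\rho _k}m(x)\leq 2^{-k}/\varepsilon$. Each centre is an atom, so
$A_rm\to 0$ there. Thus $\int A_{\rho _k}m\,d\mu \to 0$, and (c) fails. The
bandwidths $h_n=\rho _{k(n)}$ are admissible if $k(n)\to \infty$ slowly enough.
By (\ref{mean}), $E\int \hat m\,d\mu \to 0$, while $(m,1)=1-\varepsilon$. So
(a) fails. $\blacksquare$
\medskip

Statement (c) extends to locally finite measures, with local convergence in
measure, by restricting them to open sets of finite measure. Spaces of
$\sigma$-finite de Groot dimension satisfy Condition S. The converse, which
the conjecture of Kumari and Pestov would require, does not hold.

\medskip
\textbf{Corollary 1.} \textit{There is a compact subset of Hilbert space that
satisfies (a)--(e) and does not have $\sigma$-finite de Groot dimension.}
\medskip

Proof. Consider the words whose $k$-th letter lies in $\{1,\dots ,k+1\}$.
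Number the finite words in order of length, and put $\rho _s=10^{-i}$ if $s$ is
the $i$-th word. With orthonormal vectors $e_s$ define $z_{\emptyset }=0$ and
$z_{s'}=z_s+\rho _se_{s'}$ for each one-letter extension $s'$ of $s$. Let $Q$ be
the set of limits along infinite words, and $Q_s$ the part with prefix $s$. The
set $\Omega$ formed by $Q$ and all the $z_s$ is compact. Points of $Q_s$ are
within $1.01\rho _s$ of $z_s$. Two points of $Q$ with longest common prefix $s$
are at a distance between $1.4\rho _s$ and $1.5\rho _s$.

It follows that $b(Q_s,1.2\rho _s)$ exceeds the length of $s$. By Baire's
theorem, one member of any countable closed cover of $\Omega$ contains some
$Q_s$. It then contains $Q_{s'}$ for all extensions $s'$, and so has infinite
de Groot dimension.

Two points of a star of radius $r$ are at a distance between $r$ and $2r$. If
they lie in $Q$, their longest common prefix satisfies
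$r/1.5<\rho _s<r/0.7$, and at most one word does so. Write $Q(r)$ for the
corresponding set $Q_s$, or for the empty set if there is no such word. Then
$b(Q\setminus Q(r),r)\leq 1$, and the diameter of $Q(r)$ tends to zero with
$r$. Given $r_j\to 0$, compactness provides a point $z$ and a subsequence along
which $Q(r_j)$ eventually lies in each neighbourhood of $z$. The sets
$Q\setminus B(z,1/k)$, $k\geq 1$, and the singletons $\{z\}$, $\{z_s\}$ verify
Condition S. $\blacksquare$

\section{Gaussian approximation for the kernel estimator in the space of
generalized functions}

A root-$n$ theory for all distributions requires more of the space.

\medskip
\textbf{Condition F.} \textit{$\limsup_{r\to 0}b(\Omega ,r)<\infty$.}
\medskip

Write $u_i=Y_i-m(X_i)$ and
\[
q_h(x)=\int K_h(x,z)\,d\mu (z),\qquad
w_h(z)=\int \frac{K_h(x,z)}{q_h(x)}\,d\mu (x).
\]
The function $w_h$ has mean one. It describes the total weight that the
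estimator gives to an observation at $z$.

\medskip
\textbf{Theorem 2.} \textit{The following are equivalent.}

\textit{(a) For every distribution with bounded $Y$ and all admissible
bandwidths there are constants $\theta _n$ such that
$\sqrt n\,((\hat m,1)-\theta _n)$ is bounded in probability.}

\textit{(b) For every distribution with $EY^2<\infty$ and all admissible
bandwidths, $E\int (\hat m-m)^2d\mu \to 0$.}

\textit{(c) Condition F holds.}

\textit{In that case $w_h$ is bounded uniformly for small $h$. For every
distribution with $EY^2<\infty$, all admissible bandwidths and every
$\psi \in D(\Omega )$,}
\begin{equation}
\sqrt n\,(\hat m-E\hat m,\psi )=\frac{1}{\sqrt n}\sum_{i=1}^n
w_h(X_i)\psi (X_i)u_i+o_p(1).  \label{lin}
\end{equation}
\textit{The finite-dimensional distributions of $\sqrt n\,(\hat m-E\hat m)$
approach, in the bounded Lipschitz metric, those of the zero mean generalized
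Gaussian process with covariance functional}
\[
(C_h,(\psi _1,\psi _2))=\int w_h^2\,\sigma ^2\psi _1\psi _2\,d\mu .
\]

The proof is in the Appendix.

That (c) implies (b) is the classical consistency argument combined with
Lemma 1. The new parts are the converses and the expansion (\ref{lin}), which
holds for atomic and singular regressors as well. The process is centred at
its mean. The bias tends to zero by (b), and no rate is asserted for it.

\medskip
\textbf{Remark 1.} If $\mu$ has a density on $R^k$, then at each Lebesgue point
$z$ of positive density $q_h(x)/q_h(z)\to 1$ uniformly over $x\in B(z,h)$. So
$w_h\to 1$ almost everywhere, and the limit covariance is
$\int \sigma ^2\psi _1\psi _2\,d\mu$. For singular $\mu$ there may be no limit.
Take the Cantor distribution and the uniform kernel. If $h=3^{-k}$, then
$w_h=1$ almost everywhere. If $h=2\cdot 3^{-k}$, self-similarity shows that
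$w_h(X)$ is distributed as
\[
\int_0^{1/2}\frac{dt}{1/2+t}+\int_0^V\frac{dt}{1-t}=\log \frac{2}{1-V},
\qquad V\text{ uniform on }(0,1/2).
\]
Thus $\int w_h^2\,d\mu$ oscillates, and $C_h$ must be allowed to depend on $h$
even on the real line.

\medskip
\textbf{Corollary 2.} \textit{If the isometries of $\Omega$ act transitively,
Conditions S and F are equivalent. On such a space consistency for every
distribution implies the expansion (\ref{lin}).}
\medskip

Proof. Condition F always implies S. If F fails, take $r_j\to 0$ with
$b(\Omega ,r_j)\to \infty$. Moving stars by isometries gives
$b(U,r_j)\to \infty$ for every nonempty open $U$. Some member of any countable
closed cover contains such a $U$, by Baire's theorem. So S fails.
$\blacksquare$

\section{Limit properties of the kernel estimator with a data-driven bandwidth}

When Condition S fails some bandwidths are bad, but the data may be able to
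find good ones. Consider the usual sample splitting rule (Gy\"orfi et al.,
2002, Chapter 7). Compute $\hat m_h$ from the first $\lceil n/2\rceil$
observations, for $h$ among the first $n$ terms of a fixed enumeration of the
positive rationals. Let $\tilde m$ be the one with the least sum of squared
prediction errors on the other observations.

\medskip
\textbf{Condition D.} \textit{$\Omega$ is the union of an increasing sequence
of sets $A$, for each of which there are $a\in (0,1)$ and radii with
$R_{k+1}\leq R_k/2$ such that}
\[
\sum_k\frac{1}{N(A;aR_k,R_k)}=\infty .
\]

Example 1 suggests the reason for this series: distorting the ratios at one
scale costs mass of order $1/N$. The next lemma shows that the same mass cannot
be used again at many other scales.

\medskip
\textbf{Lemma 2.} \textit{Let $a\in (0,1)$, and let $R_1,\dots ,R_L$ be radii
with $R_{k+1}\leq R_k/2$. Let $G_k$ be Borel sets and $N_k$ finite positive
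numbers with}
\[
\mu (G_k)\geq 1-\varepsilon ,\qquad N(G_k;aR_k,R_k)\leq N_k,\qquad
\sum_{k=1}^L1/N_k\geq 1.
\]
\textit{Then for every finite measure $\tau$ there are $k$ and
$r\in [aR_k,R_k)$ with}
\[
J_r(\tau )\leq \varepsilon +\frac{9}{1-a}\,|\tau |^{1/2}.
\]

Proof. Put $t=|\tau |^{1/2}$; we may assume $0<t\leq 1/2$. Write $B_k(x)$ for
the open ball of radius $R_k$, and $p_k(x)=\mu (B(x,aR_k))$.

We move parts of $\tau$ onto $\mu$, beginning at the finest scale, and never let
the density deposited exceed $t$. Put $\tau _L=\tau$. For $k=L,\dots ,1$ define
\[
f_k(x)=1_{G_k}(x)\frac{\tau _k(B_k(x))}{N_kp_k(x)},\qquad
g_k=\min \Big\{f_k,\;t-\sum_{l>k}g_l\Big\},
\]
and consider the measure
\[
\frac{g_k(x)}{\tau _k(B_k(x))}\,1\{d(x,z)<R_k\}\,\mu (dx)\,\tau _k(dz).
\]
Its first marginal is $g_k\mu$. Denote the second by $\lambda _k$. Since
$g_k\leq f_k$, Lemma 1 gives $\lambda _k\leq \tau _k$, and we continue with
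$\tau _{k-1}=\tau _k-\lambda _k$. By construction
\[
\tau =\tau _k+\sum_{l>k}\lambda _l,\qquad
\int \sum_kg_k\,d\mu =\sum_k|\lambda _k|\leq t^2.
\]
Hence the set $Z=\{\sum_kg_k=t\}$ has $\mu (Z)\leq t$. Outside $Z$ we have
$g_k=f_k$ for all $k$.

Next we select the scale. Put
\[
e_k(x)=g_k(x)+1_{G_k}(x)\sum_{l>k}2^{k-l}\,
\frac{\lambda _l(B_k(x))}{N_kp_k(x)}.
\]
By Lemma 1,
$\int e_k\,d\mu \leq |\lambda _k|+\sum_{l>k}2^{k-l}|\lambda _l|$, so
$\sum_k\int e_k\,d\mu \leq 2t^2$. As $\sum 1/N_k\geq 1$, there is a $k$ with
$N_k\int e_k\,d\mu \leq 2t^2$. Fix it.

Let $x\in G_k\setminus Z$ lie in the support of $\mu$, let $r\in [aR_k,R_k)$,
and let $j\geq 1$. The mass that $\tau _k$ and the $\lambda _l$ with $k<l<k+j$
give to $B(x,r)$ is controlled by $e_k(x)$. For $l\geq k+j$ the measure
$\lambda _l$ is coupled with $g_l\mu$ at distance less than $2^{-j}R_k$, and
$\sum_lg_l\leq t$. Therefore
\[
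\tau (B(x,r))\leq 2^jN_ke_k(x)p_k(x)+t\,\mu (B(x,r+2^{-j}R_k)).
\]
Put $v(r)=\mu (B(x,r))/p_k(x)\geq 1$ and choose $j$ with
$v(r)/t\leq 2^j<2v(r)/t$. Then
\begin{equation}
\frac{\tau (B(x,r))}{\mu (B(x,r))}\leq \frac{2N_ke_k(x)}{t}
+t\,\frac{v\big(r+tR_k/v(r)\big)}{v(r)}.  \label{growth}
\end{equation}

The last ratio is handled by the argument of Borel's growth lemma. For
$i\geq 0$ the set $\{r:2^i\leq v(r)<2^{i+1}\}$ is an interval. If the ratio
exceeds $2$ at a point of this interval, that point is within $tR_k2^{-i}$ of
its right end. So the ratio is at most $2$ outside a set of radii of length at
most $2tR_k$.

Average $J_r(\tau )$ over $r\in [aR_k,R_k)$. The complement of $G_k$, the set
$Z$ and the exceptional radii contribute at most $\varepsilon +t+2t/(1-a)$. By
(\ref{growth}) the rest contributes at most $4t+2t$. $\blacksquare$
\medskip

Let $H(r)=\log N(\Omega ;r,\infty )$ denote the metric entropy of $\Omega$.

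\medskip
\textbf{Theorem 3.} \textit{(a) Suppose that $\Omega$ satisfies Condition S,
or Condition D, or}
\begin{equation}
\liminf_{r\to 0}\frac{H(r)}{\log (1/r)\log \log (1/r)}=0.  \label{entropy}
\end{equation}
\textit{Then $\int (\tilde m-m)^2d\mu \to 0$ almost surely for every
distribution with bounded $Y$.}

\textit{(b) The tree $T$ satisfies Condition D if $\sum 1/n_k=\infty$. If
$\sum 1/n_k<\infty$, then for the distribution in Example 1 no bandwidth,
however it depends on the data, makes $\hat m$ converge to $m$ as a generalized
function. For $n_k=(k+1)^2$ this happens although the ratio in (\ref{entropy})
stays bounded as $r\to 0$.}
\medskip

The proof is in the Appendix.

Condition (\ref{entropy}) covers every space of finite box dimension, with no
doubling assumption. Differentiation along balls selected separately at each
point is familiar for non-doubling measures on doubling spaces (Hyt\"onen,
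2010). A bandwidth must serve most points at once, and Lemma 2 supplies such a
radius. The square root of a tree metric embeds isometrically in Hilbert space
and has the same balls. So the order in (\ref{entropy}) is also sharp among
compact subsets of Hilbert space.

\section{Choice of the metric}

With a functional regressor the metric is chosen by the investigator. What
this choice can achieve is decided by covering dimension.

We use three classical facts (see Engelking, 1995). First, a separable
metrizable space of finite dimension embeds in some $R^k$. Second, if such a
space is a countable union of closed sets of finite dimension, it embeds in the
set of points of $[0,1]^{\mathbb N}$ with finitely many nonzero coordinates
(Nagata, 1960). Third, if a metric space has open covers of arbitrarily small
mesh in which no point lies in more than $N+1$ sets, its dimension is at most
$2N$ (Kat\v{e}tov, 1958).

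\medskip
\textbf{Lemma 3.} \textit{If $U\subset \Omega$ has dimension greater than $2N$,
then for every sufficiently small $r$ we have $b(U,r')>N$ for all $r'<r$ close
enough to $r$.}
\medskip

Proof. Take a maximal subset of $U$ with mutual distances at least $r$. The
open balls of radius $r$ about its points cover $U$. For small $r$, by
Kat\v{e}tov's theorem, some point $z$ lies in $N+1$ of them. Their centres
satisfy $d(x_i,z)<r\leq d(x_i,x_l)$, and so form a star of radius $r'$ for all
$r'<r$ close to $r$. $\blacksquare$

\medskip
\textbf{Theorem 4.} \textit{Let $\Omega$ be a Polish space.}

\textit{(a) Some compatible metric satisfies Condition F if and only if
$\Omega$ has finite dimension.}

\textit{(b) Some compatible metric satisfies Condition S if and only if
$\Omega$ is a countable union of closed sets of finite dimension.}

\textit{(c) Some compatible metric always satisfies Condition D.}
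\medskip

Proof.

Part (a) follows from the first fact and Lemma 3.

For (c), embed $\Omega$ in $[0,1]^{\mathbb N}$ and use
\begin{equation}
d(x,z)=\sup_{i\geq 1}2^{-4^i}|x^{(i)}-z^{(i)}|.  \label{metric}
\end{equation}
Let $R_k=2^{-k}$ and $4^i\leq k<4^{i+1}$. Only the first $i$ coordinates can
produce a distance greater than $R_k/2$, so $N(\Omega ;R_k/2,R_k)\leq 4^i$.
Each such block of indices contributes at least $3$ to the series.

For sufficiency in (b), use the second fact and the metric (\ref{metric}). The
points whose coordinates vanish after the $i$-th form a set with
$b(A,r)\leq 2^i$ for all $r$.

For necessity, suppose that $\Omega$ is not such a union. Remove all open sets
that are covered by countably many closed sets of finite dimension. A nonempty
closed set $F$ remains. Each nonempty relatively open subset of $F$ is a
countable union of closed sets, so it has infinite dimension; otherwise it
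would have been removed. Let $U_1,U_2,\dots$ be a base of $F$ consisting of
nonempty sets. For any compatible metric, Lemma 3 gives $r_j\to 0$ with
$b(U_i,r_j)>j$ for all $i\leq j$. By Baire's theorem some member of any
countable closed cover of $\Omega$ contains a $U_i$. So Condition S fails.
$\blacksquare$

\medskip
\textbf{Corollary 3.} \textit{Suppose that a class of functions contains a
homeomorphic copy of $[0,1]^{\mathbb N}$, as every H\"older or Sobolev ball in
$C[0,1]$ does. Then the failure described at the end of Theorem 1 occurs for
every continuous metric on the class.}
\medskip

Proof. A continuous metric induces the original topology on the compact cube.
Nonempty open subsets of the cube have infinite dimension, so by Baire's
theorem and Theorem 4(b) it violates Condition S. Apply Theorem 1 to the cube.
$\blacksquare$
\medskip

\textbf{Remark 2.} On a closed convex set of infinite dimension in a separable
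Banach space, every prescribed sequence $h_n\to 0$ fails for some distribution.
Each nonempty relatively open subset contains balls of every finite dimension.
By Lemma 3 these contain arbitrarily large stars, which can be scaled down to
any smaller radius. Thus (\ref{core}) holds with $F=\Omega$ and $r_j=h_j$, and
the construction in Theorem 1 gives failure along a subsequence.

By contrast, sample splitting is consistent under (\ref{metric}). The bandwidth
then also selects the number of coordinates in use, a choice that Biau, Bunea
and Wegkamp (2005) make separately for nearest neighbours.

\section{Conclusion and further questions}

Whether kernel estimation needs restrictions on the distribution depends on
the geometry of the regressor space. Consistency for all admissible bandwidths
is equivalent to Condition S, and root-$n$ fluctuations to Condition F. Once
every distribution is allowed, convergence as a generalized function is no
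easier to obtain than convergence in mean square.

For data-driven bandwidths Theorem 3 is exact on the trees of Example 1 and in
the order of entropy, but it does not characterize all spaces. That question
remains open. Kernels that vanish continuously at the edge of their support
are outside Assumption 1, and the right condition for them may depend on the
kernel. Dependent observations have not been considered.

\section{Appendix}

\textbf{Proof of Theorem 2.}

\textit{Sufficiency.} Let $b(\Omega ,r)\leq b$ for $r<r_0$, and write
$p(x)=\mu (B(x,h))$. Apply Lemma 1 with $s=r$ decreasing to $h<r_0$. This gives
$\int_{B(z,h)}d\mu /p\leq b$ for every $z$. Hence $w_h\leq b/\kappa$, and $A_h$
has norm at most $b$ on $L_1(\mu )$. Approximating $\sigma ^2$ in $L_1$ and $m$
in $L_2$ by Lipschitz functions, we obtain
\begin{equation}
A_h\sigma ^2\to \sigma ^2\ \text{ in }L_1(\mu ),\qquad
\int A_h[(m-m(x))^2](x)\,d\mu (x)\to 0.  \label{a1}
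\end{equation}
By uniform integrability and admissibility,
\begin{equation}
\int (A_h\sigma ^2+m^2)\min \{1,(np)^{-1}\}\,d\mu \to 0.  \label{a2}
\end{equation}
If $\nu$ is binomial with $n$ or $n-1$ trials and success probability $p$, then
\begin{equation}
E(\nu +1)^{-k}\leq k!\,E\frac{1}{(\nu +1)\cdots (\nu +k)}\leq k!\,(np)^{-k}.
\label{a3}
\end{equation}
Now (\ref{mse}) and (\ref{a1})--(\ref{a3}) give (b).

For (\ref{lin}) we apply the Efron--Stein inequality to the remainder, a device
used for transport costs by del Barrio and Loubes (2019). Put
\[
S=(\hat m,\psi )-\frac1n\sum_iw_h(X_i)\psi (X_i)u_i.
\]
The sum has mean zero, so it suffices to show $n\operatorname{var}S\to 0$. Let
$\hat m'$ be the estimator without the first observation. Let $S'$ be obtained
from $S$ by using $\hat m'$ and dropping the first term of the sum. By the
Efron--Stein inequality and symmetry,
$n\operatorname{var}S\leq E[n(S-S')]^2$.

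On $B(X_1,h)$ put $\alpha (x)=nq_h(x)/\sum_iK_h(x,X_i)$. The identity
\[
\hat m(x)-\hat m'(x)=\frac{K_h(x,X_1)}{\sum_iK_h(x,X_i)}\,(Y_1-\hat m'(x))
\]
gives
\begin{align*}
n(S-S')&=\int \frac{K_h(x,X_1)}{q_h(x)}\,\Delta (x)\,d\mu (x),\\
\Delta (x)&=\alpha (x)(Y_1-\hat m'(x))\psi (x)-u_1\psi (X_1).
\end{align*}
By the Cauchy--Schwarz inequality,
$E[n(S-S')]^2\leq (b/\kappa )E^{\ast }\Delta (x)^2$. Here, under $E^{\ast }$,
the point $x$ has distribution $\mu$. Given $x$, the pair $(X_1,Y_1)$ has
density $K_h(x,X_1)/q_h(x)$ with respect to its original distribution. The
other observations are independent of both and keep their distribution. The
marginal density of $(X_1,Y_1)$ is then $w_h\leq b/\kappa$, so $u_1^2$ is
uniformly integrable.

Let $\nu '$ count the other observations in $B(x,h)$. Then
\[
\alpha \leq \bar\alpha =\frac{np(x)}{\kappa (\nu '+1)}.
\]
Given $x$, the variable $\bar\alpha$ is independent of $(X_1,Y_1)$, and by
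(\ref{a3}) its $k$-th moment is at most $k!\kappa ^{-k}$. Chebyshev's
inequality and admissibility give $\alpha \to 1$ in probability. Write
\[
\Delta =u_1[\alpha \psi (x)-\psi (X_1)]+\alpha \psi (x)[m(X_1)-m(x)]
+\alpha \psi (x)[m(x)-\hat m'(x)].
\]
The first term tends to zero in probability, because $d(x,X_1)\leq h$. Its
square is at most a constant times $u_1^2(1+\bar\alpha ^2)$, which is uniformly
integrable. The mean square of the second term is at most a constant times the
integral in (\ref{a1}). For the third term, bound $\alpha$ by $\bar\alpha$,
condition on $x$ and $\nu '$, and use (\ref{mse}). By (\ref{a3}),
$E^{\ast }[\bar\alpha ^2/(\nu '+1)\,|\,x]$ is at most a constant times
$\min \{1,(np)^{-1}\}$, so (\ref{a1}) and (\ref{a2}) apply. Thus
$E^{\ast }\Delta ^2\to 0$, which proves (\ref{lin}).

The summands in (\ref{lin}) are bounded by a constant times $|u_i|$, so they
satisfy the Lindeberg condition. For finitely many test functions the
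covariance matrices are bounded. The Gaussian approximation follows by passing
to subsequences along which they converge, and it implies (a).

\textit{Necessity.} If Condition F fails, there is a sequence of stars with
radii tending to zero and sizes tending to infinity. We may assume that their
centres either have no convergent subsequence or converge to a point $o$. In
the second case $o$ is not isolated. We then delete $o$ from any star that
contains it, and move any centre equal to $o$ to a sufficiently close point. In
both cases each point or centre of a star lies at a positive distance from the
union of all sufficiently late stars and their centres.

Select stars $\Sigma _j$ successively, with radii $\rho _j\to 0$, centres $z_j$
and sizes $N_j$. Start with $t_1=1/2$. Given $t_j$, require $N_j\geq 4^j/t_j$,
and require $\Sigma _j\cup \{z_j\}$ to be farther than $\rho _j$ from all
points and centres selected earlier. Give mass $a_j=t_j/(N_j+1)$ to each point
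of $\Sigma _j\cup \{z_j\}$, and put $t_{j+1}=a_j/2$. The later stars carry total
mass at most $a_j$. Normalize to a probability $\mu$, which multiplies all
masses by a factor between $1$ and $2$. Then
\begin{equation}
\mu (B(x,\rho _j))\leq 3\mu \{x\}=3\mu \{z_j\}\quad (x\in \Sigma _j),\qquad
\mu \{z_j\}N_j^2\geq 4^j/2.  \label{a4}
\end{equation}

To refute (a), let $Y$ be a random sign independent of $X$, and fix
$h=\rho _j$. The observations at $z_j$, say $L$ of them, enter $(\hat m,1)$
with a common weight $W$. By the strong law and (\ref{a4}), almost surely
$L/n\to \mu \{z_j\}$ and $\liminf nW\geq \kappa N_j/3$. A sum of $L$ random
signs takes any one value with probability at most $L^{-1/2}$. Conditioning on
the regressors and on the other responses, we get
\[
\limsup_{n}\ \sup_{\theta }P\big(\sqrt n\,|(\hat m,1)-\theta |\leq j\big)
\leq \frac{3j}{\kappa N_j\mu \{z_j\}^{1/2}}\leq \frac{5j}{\kappa 2^j}.
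\]
So (a) fails for $h_n=\rho _{j(n)}$ if $j(n)\to \infty$ slowly enough, and such
bandwidths are admissible.

To refute (b), let $Y=m(X)$, with $m(z_j)=(2^ja_j)^{-1/2}$ and $m=0$ elsewhere.
Then $EY^2<\infty$. For fixed $h=\rho _j$, (\ref{a4}) gives
$\liminf \hat m\geq \kappa m(z_j)/3$ on $\Sigma _j$. By Fatou's lemma,
\[
\liminf_nE\int (\hat m-m)^2d\mu \geq \kappa ^2N_j2^{-j}/9,
\]
which tends to infinity with $j$. Again let $j(n)$ increase slowly.
$\blacksquare$

\bigskip
\textbf{Proof of Theorem 3.}

(a) Let $|Y|\leq 1$. By Hoeffding's inequality and the Borel--Cantelli lemma,
$\int (\tilde m-m)^2d\mu$ exceeds the least value of
$\int (\hat m_h-m)^2d\mu$ over the $n$ candidates by $o(1)$, almost surely. For
fixed $h$ the strong law and Fubini's theorem give, almost surely,
\[
\limsup_n\int (\hat m_h-m)^2d\mu \leq 2\kappa ^{-1}\int \omega _hm\,d\mu .
\]
The right side is right-continuous in $h$. It is therefore enough to prove
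\begin{equation}
\liminf_{r\to 0}\int \omega _rm\,d\mu =0.  \label{a5}
\end{equation}
Under Condition S this was shown in the proof of Theorem 1.

In the other two cases take $g\in D(\Omega )$ with $|g|\leq 1$, and put
$\tau =|m-g|\mu$. The mass $|\tau |$ can be made arbitrarily small. Since
$\tau \leq 2\mu$, (\ref{osc}) gives
\begin{equation}
\int \omega _rm\,d\mu \leq 2J_r(\tau )+r\Lip (g)+|\tau |.  \label{a6}
\end{equation}
Under Condition D choose one of its sets $A$, taken closed, with
$\mu (A)\geq 1-\varepsilon$. Every tail of the series has a finite part with
sum at least one. Lemma 2 with $G_k=A$ then gives
\begin{equation}
\liminf_{r\to 0}J_r(\tau )\leq \varepsilon +9|\tau |^{1/2}/(1-a).  \label{a7}
\end{equation}
Insert this in (\ref{a6}), let $|\tau |\to 0$, and then let
$\varepsilon \to 0$. This proves (\ref{a5}).

Under (\ref{entropy}) put $R_k=2^{-k}$ and, on the support of $\mu$,
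\[
\ell _k(x)=\log \frac{\mu (B(x,4R_k))}{\mu (B(x,R_k/4))}\geq 0.
\]
Jensen's inequality and Lemma 1 give
$-\int \log \mu (B(x,s))\,d\mu (x)\leq H(s)$. By telescoping,
\[
\sum_{k=1}^L\int \ell _k\,d\mu \leq 4H(2^{-L-2})=\delta _LL\log L,
\]
where $\delta _L\to 0$ along a subsequence. So at least $L/4$ indices
$k\in (L/4,L]$ have $\int \ell _k\,d\mu \leq 2\delta _L\log L$. For these, the
set $G_k=\{\ell _k\leq \frac12\log L\}$ has measure at least $1-4\delta _L$.

Suppose that $x_1,\dots ,x_N\in G_k$ lie in a ball of radius $R_k$ and are more
than $R_k/2$ apart. The balls $B(x_i,R_k/4)$ are disjoint, and all of them lie
in each $B(x_l,4R_k)$. Choosing $l$ to minimize $\mu (B(x_l,R_k/4))$ shows that
$N\leq \sqrt L$. Hence for $L\geq 16$ Lemma 2 applies to these indices, with
$a=1/2$ and $N_k=\sqrt L$. Letting $L\to \infty$ along the subsequence gives
(\ref{a7}) with $\varepsilon =0$, and (\ref{a5}) follows.

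(b) Distances between distinct points of $Q$ are powers of two, so
$N(Q;2^{-k},2^{1-k})\leq n_{k+1}$. Adding finitely many points to $Q$ increases
these numbers by at most a constant. Thus Condition D holds when
$\sum 1/n_k=\infty$.

Now let the series converge, and take the distribution of Example 1. We use the
linear bounds for an empirical distribution function $F_n$ (Shorack and
Wellner, 1986, Chapter 10). For each $\eta >0$ there is a constant $\Lambda$,
independent of $n$ and of the underlying $F$, such that with probability at
least $1-\eta$ we have $F_n\leq \Lambda F$ everywhere and $F_n\geq F/\Lambda$
wherever $F_n>0$.

Fix $x$. Apply the lower bound to the distances $d(x,X_i)$. Apply the upper
bound to the same distances, set to infinity when $Y_i=0$. With probability at
least $1-2\eta$,
\[
\hat m_h(x)\leq \kappa ^{-1}\Lambda ^2A_hm(x)\qquad \text{for all }h>0.
\]
Since $0\leq \hat m_h\leq 1$ and $A_rm\to 0$ everywhere, integration over $x$
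and Markov's inequality provide $\delta >0$ with the following property. For
every $n$, with probability at least $1/2$, we have $(\hat m_h,1)\leq 1/4$ for
all $h\leq \delta$. Recall that $(m,1)=1/2$.

For $h>\delta$ take a finite word $z$ with $\mu (Q\cap B(z,\delta ))>0$. It is
isolated, so $\psi =1_{\{z\}}$ belongs to $D(\Omega )$, and $(m,\psi )=0$.
Almost surely,
\[
\liminf_n\ \inf_{h>\delta }\,(\hat m_h,\psi )\geq
\kappa \,\mu \{z\}\,\mu (Q\cap B(z,\delta ))>0.
\]
So no choice of bandwidth gives convergence for both test functions.

Finally, $H(2^{-k})\leq \log (2n_1\cdots n_{k+1})$, which is $O(k\log k)$ when
$n_k=(k+1)^2$. $\blacksquare$

\section*{References}

{\small \setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abraham, C., G. Biau and B. Cadre (2006). On the kernel rule for function
classification. \textit{Ann. Inst. Statist. Math.} 58.

Aldaz, J. M. (2021). Kissing numbers and the centered maximal operator.
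\textit{J. Geom. Anal.} 31.

Alon, N. and J. Spencer (2008). \textit{The Probabilistic Method}, 3rd ed.
Wiley.

Assouad, P. and T. Quentin de Gromard (2006). Recouvrements, d\'erivation des
mesures et dimensions. \textit{Rev. Mat. Iberoam.} 22.

Biau, G., F. Bunea and M. Wegkamp (2005). Functional classification in Hilbert
spaces. \textit{IEEE Trans. Inform. Theory} 51.

C\'erou, F. and A. Guyader (2006). Nearest neighbor classification in infinite
dimension. \textit{ESAIM Probab. Stat.} 10.

Collins, B., S. Kumari and V. Pestov (2020). Universal consistency of the
$k$-NN rule in metric spaces and Nagata dimension. \textit{ESAIM Probab. Stat.}
24.

del Barrio, E. and J.-M. Loubes (2019). Central limit theorems for empirical
transportation cost in general dimension. \textit{Ann. Probab.} 47.

Devroye, L. and T. Wagner (1980). Distribution-free consistency results in
nonparametric discrimination and regression function estimation.
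\textit{Ann. Statist.} 8.

Engelking, R. (1995). \textit{Theory of Dimensions, Finite and Infinite}.
Heldermann.

Forzani, L., R. Fraiman and P. Llop (2012). Consistent nonparametric regression
for functional data under the Stone--Besicovitch conditions. \textit{IEEE
Trans. Inform. Theory} 58.

Gy\"orfi, L., M. Kohler, A. Krzy\.zak and H. Walk (2002). \textit{A
Distribution-Free Theory of Nonparametric Regression}. Springer.

Hanneke, S., A. Kontorovich, S. Sabato and R. Weiss (2021). Universal Bayes
consistency in metric spaces. \textit{Ann. Statist.} 49.

Hyt\"onen, T. (2010). A framework for non-homogeneous analysis on metric
spaces, and the RBMO space of Tolsa. \textit{Publ. Mat.} 54.

Kat\v{e}tov, M. (1958). On the relation between the metric and topological
dimensions. \textit{Czechoslovak Math. J.} 8.

Kumari, S. and V. Pestov (2024). Universal consistency of the $k$-NN rule in
metric spaces and Nagata dimension. II. \textit{ESAIM Probab. Stat.} 28.

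Mattila, P. (1980). Differentiation of measures on uniform spaces.
\textit{Lecture Notes in Math.} 794.

Nagata, J. (1960). On the countable sum of zero-dimensional metric spaces.
\textit{Fund. Math.} 48.

Pestov, V. (2025). Universal consistency of the $k$-NN rule in metric spaces
and Nagata dimension. III. arXiv:2512.17058.

Preiss, D. (1979). Invalid Vitali theorems. \textit{Abstracta, 7th Winter
School on Abstract Analysis}, 58--60.

Preiss, D. (1981). Gaussian measures and the density theorem.
\textit{Comment. Math. Univ. Carolin.} 22, 181--193.

Preiss, D. (1983). Dimension of metrics and differentiation of measures.
\textit{General Topology and its Relations to Modern Analysis and Algebra V}.
Heldermann.

Schafgans, M. and V. Zinde-Walsh (2026). Multivariate kernel regression in
vector and product metric spaces. arXiv:2601.03750.

Shorack, G. and J. Wellner (1986). \textit{Empirical Processes with
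Applications to Statistics}. Wiley.

Spiegelman, C. and J. Sacks (1980). Consistent window estimation in
nonparametric regression. \textit{Ann. Statist.} 8.

Zinde-Walsh, V. (2013). Nonparametric functionals as generalized functions.
arXiv preprint.
}

\end{document}
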